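\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\prob}{\text{Pr}}

\begin{document}
\title{UCB-N with One-Sided Feedback: Near-Optimal for Independent Arms, Bandit Regret for Correlated Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{UCB-N with One-Sided Feedback}
\institute{}
\maketitle

\begin{abstract}
In this paper, we analyze UCB-N in the stochastic one-sided full-information bandit, where there are $K$ arms and a play of arm $i$ reveals the rewards of all arms $j\ge i$. Zhao and Chen found that UCB-N outperforms their near-optimal elimination algorithm in experiments, and left its analysis as an open problem. We show that the answer depends on the correlation between the arms. If the arms are independent, the worst-case regret over $T\ge K$ rounds is $\tilde\Theta(\sqrt T+K)$. More generally, it is $\tilde O(\sqrt{\alpha T}+K)$ on every transitive feedback graph with independence number $\alpha$, and we also give a distribution-dependent bound. If the arms may be correlated, the worst-case regret of UCB-N with known horizon is $\sqrt{KT}$ up to a factor $T^{o(1)}$, as if there were no side observations. Thus two instances with the same marginal distributions can have regret $T^{1/2+o(1)}$ and $T^{3/4-o(1)}$.
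\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, a player repeatedly chooses one of $K$ arms with unknown reward distributions. Her {\em regret} is the expected reward that she loses by not always choosing the best arm. The standard algorithm is UCB~\cite{ACF02}, which plays the arm with the highest upper confidence bound. When a play also reveals the rewards of other arms, it is natural to keep this rule and feed every observation into the estimates. The resulting algorithm is called UCB-N~\cite{CKLB12}. It never looks at the feedback structure when it chooses an arm, and yet it is near-optimal whenever side observations are mutual, however the arms are correlated~\cite{LTW20}.

Side observations are often not mutual. In the {\em one-sided full-information bandit}~\cite{CGGG17,ZC19}, arm $i$ reveals exactly the arms $j\ge i$. For example, a seller who posts a reserve price in a second-price auction sees the bids above it. She can compute the revenue of every higher reserve price, but not of the lower ones. Zhao and Chen~\cite{ZC19} give an elimination algorithm, ELIM, with regret $O(\sqrt{T\log(KT)})$ for arbitrarily correlated arms, and a lower bound of $\Omega(\sqrt{T\log K})$. UCB-N beats ELIM in all of their experiments, but the only guarantee they have for it is the bandit bound $\tilde O(\sqrt{KT})$. Their main open problem is to find a tight analysis.

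The difficulty is the order of play. Among arms that look about equally good, ELIM plays the leftmost, which reveals all the others. UCB-N may instead go through them from right to left, and then it learns nothing about an arm until it plays it. The question is whether the noise in the rewards can keep UCB-N in this order for long.

In this paper, we show that independent noise cannot, and correlated noise can.
\begin{itemize}
\item For independent arms with arbitrary distributions on $[0,1]$, UCB-N has regret $\tilde O(\sqrt T+K)$, and the term $K$ is necessary (Section~\ref{sec-alg}). So it matches ELIM up to logarithmic factors when $K\le\sqrt T$. The result covers both the anytime index and the known-horizon index. It extends to all transitive feedback graphs, in both distribution-independent and distribution-dependent form.
\item For correlated arms, UCB-N with known horizon can have regret $\sqrt{KT}\cdot T^{-o(1)}$, for every $2\le K\le T$ (Section~\ref{sec-low}). So in the model of~\cite{ZC19} the bandit bound is essentially tight, and the theorem of~\cite{LTW20} fails by a polynomial factor on a directed graph with independence number one.
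\end{itemize}
At $K=\sqrt T$, our hard instance has regret $T^{3/4-o(1)}$, and making its arms independent brings the regret down to $\tilde O(\sqrt T)$. Hence no analysis that relies only on concentration bounds for individual arms could have proved the first result.

The more technical proofs are in the supplementary material at the end of the paper.

\subsection{Related Work}

\textbf{UCB with graph feedback:}
Feedback graphs are due to Mannor and Shamir~\cite{MS11}. Caron et al.~\cite{CKLB12} propose UCB-N and bound its regret through a clique cover. The closest result to ours is by Lykouris, Tardos and Wali~\cite{LTW20}. For undirected graphs, they prove the bounds $\tilde O(\sqrt{\alpha T})$ and $\tilde O(\max_I\sum_{i\in I}1/\Delta_i)$, where $I$ ranges over independent sets and $\Delta_i$ is the gap of arm $i$. Mehta~\cite{Mehta23} improves the logarithmic factors. These proofs need mutual observations. No two arms observe each other under one-sided feedback, so there they give only the bandit bound. Optimism is known to fail in structured bandits because it avoids informative arms that are clearly suboptimal~\cite{LS17}. Our lower bound has a different cause, since ELIM avoids such arms too.

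\textbf{Directed feedback graphs:}
Alon et al.~\cite{ACGM13} show that the independence number also governs the minimax regret on directed graphs. They point out that the analysis of exponential weights for undirected graphs breaks down on a total order, and they add exploration on a dominating set. In the stochastic case, Cohen, Hazan and Koren~\cite{CHK16} obtain $\tilde O(\sqrt{\alpha T})$ by elimination with uniformly random play. One-sided feedback is studied in~\cite{CGGG17} for adversarial rewards and in~\cite{ZC19} for stochastic rewards. All these algorithms either use the graph or randomize, and UCB-N does neither.

\section{Model}\label{sec-model}

In this section, we recall the model of~\cite{ZC19} and place it in a wider class.

\begin{definition}[Bandit with Transitive Feedback]
There are arms $[K]=\{1,\dots,K\}$, an unknown distribution $\nu$ on $[0,1]^K$, and a reflexive and transitive relation $\to$ on $[K]$. In round $t=1,\dots,T$ the player chooses an arm $I_t$, and a fresh vector $X^{(t)}\sim\nu$ is drawn. She gains $X^{(t)}_{I_t}$ and observes $X^{(t)}_j$ for all $j$ with $I_t\to j$. The {\em one-sided full-information bandit} is the case where $i\to j$ if and only if $i\le j$. The arms are {\em independent} if $\nu$ is a product distribution.
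\end{definition}

\begin{definition}[Regret]
Let $\mu_i$ be the mean of arm $i$, let $i^*$ be an arm with the largest mean $\mu^*$, and let $\Delta_i=\mu^*-\mu_i$. The regret is $\E[\sum_{t=1}^T\Delta_{I_t}]$.
\end{definition}

An {\em independent set} is a set of arms none of which reveals another, and $\alpha$ is the largest size of such a set. A {\em chain} is a sequence of arms each of which reveals all the later ones. The one-sided bandit is a single chain, so it has $\alpha=1$.

\begin{remark}\label{rem-chain}
We use transitivity in two ways. First, at any time, the number of observations is nondecreasing along a chain. Second, by Dilworth's theorem~\cite{Dilworth50}, a set of arms with no independent subset larger than $a$ can be partitioned into $a$ chains. (Apply the theorem after merging arms that reveal each other.)
\end{remark}

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $\log T$.

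\section{Algorithm and Regret Analysis}\label{sec-alg}

\subsection{The UCB-N Algorithm}

Let $N_i(t)$ be the number of observations of arm $i$ before round $t$, which we call its {\em count}, and let $\hat\mu_i(t)$ be their average. UCB-N is shown in Algorithm~\ref{alg-ucb}. The anytime version~\cite{CKLB12} has $L_t=2\ln t$. The known-horizon version has a constant $L_t=L$. It is analyzed in~\cite{LTW20} with $L=\frac12\ln(2KT^2)$, and the confidence radius of ELIM corresponds to $L=\frac12\ln(KT^2)$. Ties go to the smallest arm, which is the most informative one under one-sided feedback. Our upper bounds do not use the tie rule.

\begin{algorithm}[t]
\caption{UCB-N}\label{alg-ucb}
\begin{algorithmic}[1]
\Require A nondecreasing sequence $L_1,\dots,L_T$ with $L_t\ge\ln t$.
\For{$t=1,2,\dots,T$}
\State $U_i(t)\leftarrow\hat\mu_i(t)+\sqrt{L_t/N_i(t)}$ for all $i$ (the {\em index}; it is $\infty$ if $N_i(t)=0$).
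\State Play the smallest arm $I_t$ that maximizes $U_i(t)$.
\State Update the count and the average of every revealed arm.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\lambda=\max\{L_T,20\ln T\}$, which is logarithmic in $KT$ for all the choices above.

\begin{theorem}[Distribution independent regret bound]\label{thm-indep}
If the feedback is transitive and the arms are independent, then for $T\ge2$ the regret of UCB-N is $O\big(\lambda^{6.5}(\sqrt{\alpha T}+K)\big)$.
\end{theorem}

\begin{theorem}[Distribution dependent regret bound]\label{thm-dep}
Under the same assumptions, the regret of UCB-N is $O(\lambda^{14}F+\lambda^6K)$, where $F$ is the maximum of $\sum_{i\in I}1/\Delta_i$ over independent sets $I$ of suboptimal arms.
\end{theorem}

Under one-sided feedback, $F$ is the inverse of the smallest positive gap, whereas the bandit bound involves $\sum_i1/\Delta_i$. We have not optimized the powers of $\lambda$. The term $\sqrt T$ is necessary by the lower bound of~\cite{ZC19}, whose instances have independent arms.

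\begin{remark}\label{rem-K}
The term $K$ is also necessary. Let $5\le K\le T$, and take one-sided feedback with deterministic rewards $\mu_i=i/(4K)$ for $i<K$ and $\mu_K=1/2$. After round $1$ every arm has count $1$. The arms with count $1$ form an initial segment, and only its last arm can be played. So arm $1$ still has count $1$ in round $K$. For $5\le t\le K$ we get $U_K(t)\le\frac12+\frac12\sqrt{L_t}<U_1(t)$, and the regret is at least $(K-4)/4$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm-indep}}\label{sec-proof}

The index of an arm drifts down as the arm is observed. So an arm that is observed faster than the top index falls will stop being played. Noise can delay this, by a number of observations proportional to the variance of the arm (Lemma~\ref{lem-descent}). We first show that along a chain we pay this delay only once for each arm that is played (Lemma~\ref{lem-telescope}). We then use independence to show that few arms of high variance are played at a given scale (Lemma~\ref{lem-few}). If many of them were just below the top index, then one of them would be above it, which is impossible.

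We may assume that $K\le T$ and that $T$ exceeds a large absolute constant, since otherwise both theorems are trivial. As the arms are independent, we may draw an i.i.d.\ sequence for each arm in advance, independently across arms, and let the $k$-th observation of the arm read the $k$-th entry. Let $S_i(k)$ be the sum of the first $k$ entries of arm $i$ minus $k\mu_i$, and let $\sigma_i^2$ be the variance of arm $i$. With $b_t=\sqrt{L_t}$, put
\[
W_i(k,t)=\mu_i+\frac{S_i(k)}{k}+\frac{b_t}{\sqrt k},\qquad\text{so that}\quad U_i(t)=W_i(N_i(t),t).
\]

\begin{definition}
The sampling is {\em nice} if for all $i$ and all $0\le k<k+h\le3T$,
\[
|S_i(k+h)-S_i(k)|\le\min\{\sqrt{\lambda h},\ \sigma_i\sqrt{\lambda h}+\lambda\}.
\]
For $\tau=8,16,32,\dots$, {\em epoch} $\tau$ consists of the rounds in $[\tau,2\tau)$. Put $b=\sqrt{\ln\tau}$, so that $1\le b\le b_t\le\sqrt\lambda$ in the epoch. The epoch is {\em nice} if the sampling is nice and $S_{i^*}(k)\ge-b\sqrt k$ for all $k\le2\tau$. Arm $i$ is {\em regular} in the epoch if $|S_i(k)|\le\frac12(b-1/b)\sqrt k$ for all $k\le2\tau$.
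\end{definition}

\begin{lemma}\label{lem-nice}
Epoch $\tau$ is nice with probability at least $1-3/\tau$. Each arm is regular in it with probability $1-O(\lambda^2/\sqrt\tau)$.
\end{lemma}

The proof is standard and is given in Appendix~\ref{app-upper}. In a nice epoch we have $U_{i^*}(t)\ge\mu^*$, and therefore
\begin{equation}\label{eq-gap}
\Delta_{I_t}\le2\sqrt{\lambda/N_{I_t}(t)}.
\end{equation}
Both theorems follow from \eqref{eq-gap} and the next lemma.

\begin{lemma}\label{lem-main}
Fix a chain $\cC$ and a power of two $n\le T$. The expected number of rounds $t$ in nice epochs with $I_t\in\cC$ and $n\le N_{I_t}(t)<2n$ is $O(\lambda^{12}n+\lambda^5|\cC|\sqrt n)$.
\end{lemma}

To prove it, we fix $\cC$, $n$ and an epoch $\tau$ with $n<2\tau$. Call a round $t$ of the epoch {\em counted} if $I_t$ is a regular arm of $\cC$ and $n\le N_{I_t}(t)<2n$. Let $\cP$ be the set of arms played in counted rounds, and put
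\[
\beta=\frac1{12\sqrt\lambda\,n^{3/2}},\qquad r_i=144\lambda^2\sigma_i^2n+12\lambda^{3/2}\sqrt n .
\]

\begin{lemma}\label{lem-descent}
Suppose that the sampling is nice and arm $i$ is regular. For every round $s$ of the epoch and all $1\le k\le k'<\min\{2n,2\tau\}$,
\[
k'-k\le r_i+\max\{0,\,W_i(k,s)-W_i(k',s)\}/\beta .
\]
\end{lemma}

\begin{proof}
Let $h=k'-k$, and assume $h>r_i$. Since $k^{-1/2}-k'^{-1/2}\ge h/(2k'\sqrt k)$,
\begin{align*}
k'\big(W_i(k,s)-W_i(k',s)\big)&\ge\frac{bh}{2\sqrt k}+\frac{S_i(k)h}{k}-\big(S_i(k')-S_i(k)\big)\\
&\ge\frac{h}{2b\sqrt k}-\sigma_i\sqrt{\lambda h}-\lambda .
\end{align*}
The first term is at least $h/(3\sqrt{\lambda n})$. As $h>r_i$, each of the two subtracted terms is at most $h/(12\sqrt{\lambda n})$. Dividing by $k'<2n$ gives $W_i(k,s)-W_i(k',s)\ge\beta h$.\qed
\end{proof}

We measure progress by the running minimum of the top index, in the spirit of Weber's prevailing charge for the Gittins index~\cite{Weber92}. To absorb the growth of $b_t$, we define the {\em level} in round $t$ as
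\[
\ell_t=\min_{\tau\le s\le t}\Big(\max_{j\in[K]}U_j(s)-\frac{b_s}{\sqrt n}\Big).
\]
Let $t$ be a counted round of a nice epoch, and let $i=I_t$. Since $N_i(t)\ge n$, the quantity $W_i(N_i(t),s)-b_s/\sqrt n$ is nonincreasing in $s$. Hence
\begin{equation}\label{eq-level}
W_i(N_i(t),s)-b_s/\sqrt n\ge\ell_t\qquad\text{for all }\tau\le s\le t.
\end{equation}
Taking $s=t$ gives $\ell_t\le\mu^*+\sqrt{\lambda/n}$. The top index is always at least $\mu^*$, so
\begin{equation}\label{eq-range}
|\ell_t-\mu^*|\le\sqrt{\lambda/n}.
\end{equation}

\begin{lemma}\label{lem-telescope}
A nice epoch has at most $24\lambda n+\sum_{i\in\cP}(r_i+1)$ counted rounds.
\end{lemma}

\begin{proof}
Let $t\le t'$ be counted rounds and $i=I_{t'}$. Let $s\le t$ attain the minimum in $\ell_t$, so that $W_i(N_i(s),s)-b_s/\sqrt n\le\ell_t$. By \eqref{eq-level} and Lemma~\ref{lem-descent},
\begin{equation}\label{eq-bucket}
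N_i(t')-N_i(t)\le N_i(t')-N_i(s)\le r_i+(\ell_t-\ell_{t'})/\beta .
\end{equation}
Now let $t$ be the first counted round. Among the arms played in counted rounds from $t$ on, let $i$ be the latest in the chain, and let $t'$ be its last counted round. Every counted round in $[t,t')$ reveals $i$. By \eqref{eq-bucket}, the interval $[t,t']$ contains at most $r_i+1+(\ell_t-\ell_{t'})/\beta$ counted rounds. Repeat this from the first counted round after $t'$. The selected arms are distinct and the intervals are disjoint. The level is nonincreasing, so by \eqref{eq-range} the level terms add up to at most $2\sqrt{\lambda/n}/\beta=24\lambda n$.\qed
\end{proof}

It remains to bound $\sum_{i\in\cP}\sigma_i^2$. For $\sigma\in\{\frac12,\frac14,\dots\}$ with $\sigma\sqrt n\ge\lambda^2$, define the {\em class} $\cC_\sigma=\{j\in\cC:\sigma/2<\sigma_j\le\sigma\}$. We need the following consequence of Cram\'er's moderate deviation theorem, proved in Appendix~\ref{app-upper}.

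\begin{lemma}\label{lem-tail}
Let $j\in\cC_\sigma$, let $m,m'\ge n/32$, and let $z'\ge z-O(1/\sqrt\lambda)$. Then
\[
\prob\{S_j(m')\ge z'\sigma_j\sqrt{m'}\}=O\big(\prob\{S_j(m)\ge z\sigma_j\sqrt m\}+e^{-\lambda/2}\big).
\]
\end{lemma}

\begin{lemma}\label{lem-few}
For each class, the following holds outside an event of probability $O(T^{-10})$: if the epoch is nice, then $|\cP\cap\cC_\sigma|=O(\lambda^8/\sigma^2)$.
\end{lemma}

\begin{proof}
Put $\delta=\sigma/\sqrt{\lambda n}$ and $w=\lfloor\sigma n/\lambda^2\rfloor$, so that $1\le w\le n/32$. The {\em grid counts} are the $O(\lambda^2/\sigma)$ multiples of $w$ in $[n/32,2n]$. The {\em grid levels} are the $O(\lambda/\sigma)$ points of $\delta\Z$ within $2\sqrt{\lambda/n}$ of $\mu^*$. If the sampling is nice, then for $j\in\cC_\sigma$, a grid count $m$ and $m\le k<m+w$,
\begin{equation}\label{eq-modulus}
|W_j(k,s)-W_j(m,s)|=O\Big(\frac{\sigma\sqrt{\lambda w}+\lambda}{n}+\frac{\sqrt\lambda\,w}{n^{3/2}}\Big)\le c\delta
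\end{equation}
for an absolute constant $c$.

We first consider fixed parameters. Take a grid level $u$, a grid count $m$, and a round $s$ of the epoch such that $v:=u+\delta+b_s/\sqrt n\ge\mu^*$. For $j\in\cC_\sigma$ define
\begin{align*}
A_j&=\{W_j(m,s)\ge v+c\delta\},\\
H_j&=\{W_j(m',s)\ge v-(c+1)\delta\text{ for a grid count }m'\in[m,\,m+200\lambda^2\sigma n]\}.
\end{align*}
The event $A_j$ says that $S_j(m)\ge z\sigma_j\sqrt m$, and each of the $O(\lambda^4)$ events making up $H_j$ says that $S_j(m')\ge z'\sigma_j\sqrt{m'}$, where
\[
z=\frac{(v-\mu_j+c\delta)\sqrt m-b_s}{\sigma_j},\qquad z'=\frac{(v-\mu_j-(c+1)\delta)\sqrt{m'}-b_s}{\sigma_j}.
\]
As $v\ge\mu_j$ and $m\le m'\le2n$, we have $z'\ge z-O(1/\sqrt\lambda)$. By Lemma~\ref{lem-tail},
\[
\prob\{H_j\}=O\big(\lambda^4(\prob\{A_j\}+e^{-\lambda/2})\big).
\]

Let $J$ be a set of consecutive arms of $\cC_\sigma$. We claim that with probability at least $1-e^{-\lambda}$,
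\begin{equation}\label{eq-dichotomy}
\text{some $A_j$ with $j\in J$ occurs, or only $O(\lambda^5)$ of the $H_j$ with $j\in J$ occur.}
\end{equation}
The events of different arms are independent. If $\sum_{j\in J}\prob\{A_j\}\ge\lambda$, the first alternative fails with probability at most $e^{-\lambda}$. Otherwise the number $Y$ of events $H_j$ that occur has mean $O(\lambda^5)$, and $\E[e^Y]\le e^{2\E[Y]}$ gives $\prob\{Y\ge2\E[Y]+\lambda\}\le e^{-\lambda}$. This proves the claim. Since $\lambda^2/\sigma\le\sqrt T$, there are $O(T^4)$ choices of $(u,m,s,J)$. So we may assume that \eqref{eq-dichotomy} holds for all of them.

Now suppose that the epoch is nice, and let $i\in\cC_\sigma$ be played in a counted round $t$. By \eqref{eq-range} there is a grid level $u$ with $u\le\ell_t<u+\delta$. Let $s\le t$ be the first round with $\ell_s<u+\delta$, and define $v$ as above. In round $s$ all indices are below $v$, so $v>\mu^*$. With $k=N_i(s)$ and $k'=N_i(t)$, this and \eqref{eq-level} give
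\[
W_i(k,s)<v\le W_i(k',s)+\delta .
\]
As $i$ is regular, it follows that $b_s/(2\sqrt k)<3b_s/(2\sqrt n)+\delta\le2b_s/\sqrt n$, and so $k>n/16$. Lemma~\ref{lem-descent} gives $k'-k\le r_i+12\sigma n$. Round $k$ and $k'$ down to multiples $m$ and $m'$ of $w$. These are grid counts with $0\le m'-m\le200\lambda^2\sigma n$, so $H_i$ occurs by \eqref{eq-modulus}.

Let $J=\{j\in\cC_\sigma:m\le N_j(s)<m+w\}$. This set contains $i$, and it consists of consecutive arms by Remark~\ref{rem-chain}. No $A_j$ with $j\in J$ occurs, because by \eqref{eq-modulus} it would imply $U_j(s)\ge v$. In a given run, $s$ and $J$ are determined by $(u,m)$. So by \eqref{eq-dichotomy}, each of the $O(\lambda^3/\sigma^2)$ pairs $(u,m)$ accounts for $O(\lambda^5)$ arms $i$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem-main}]
An arm of $\cC$ in no class has $\sigma_i\sqrt n<\lambda^2$, so $r_i=O(\lambda^4\sqrt n)$. There are $O(\lambda)$ classes. By Lemmas~\ref{lem-telescope} and~\ref{lem-few}, the counted rounds of the epoch contribute $O(\lambda^{11}n+\lambda^4|\cC|\sqrt n)$ to the expectation. An arm that is not regular is played at most $n$ times with a count in $[n,2n)$. By Lemma~\ref{lem-nice} and $n<2\tau$, such arms contribute $O(\lambda^2|\cC|\sqrt n)$. Finally we sum over the $O(\lambda)$ epochs.\qed
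\end{proof}

\begin{proof}[of Theorem~\ref{thm-indep}]
The rounds $t<8$, the rounds with $N_{I_t}(t)=0$, and the epochs that are not nice cost $K+O(\lambda)$ in expectation. Partition the arms into $\alpha$ chains. By \eqref{eq-gap} and Lemma~\ref{lem-main}, the other rounds cost at most
\[
\sum_{n}2\sqrt{\lambda/n}\,\min\big\{T,\ O(\lambda^{12}\alpha n+\lambda^5K\sqrt n)\big\}=O\big(\lambda^{6.5}\sqrt{\alpha T}+\lambda^{6.5}K\big),
\]
where $n$ ranges over the powers of two up to $T$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm-dep}}

We discard the same rounds as before, and apply Lemma~\ref{lem-main} separately to groups of arms with similar gaps.

\begin{proof}[of Theorem~\ref{thm-dep}]
Arms with $\Delta_i\le1/T$ cost at most $1$ in total. For $1\le p\le\lceil\log_2T\rceil$, let $G_p=\{i:2^{-p}<\Delta_i\le2^{1-p}\}$. Let $\alpha_p$ be the largest size of an independent subset of $G_p$, so that $\alpha_p2^p\le2F$. By \eqref{eq-gap}, in nice epochs the arms of $G_p$ are played only with counts at most $4\lambda4^p$. Partition $G_p$ into $\alpha_p$ chains. By Lemma~\ref{lem-main}, these arms cost
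\[
2^{1-p}\cdot O\big(\lambda^{13}\alpha_p4^p+\lambda^{5.5}|G_p|2^p\big)=O\big(\lambda^{13}F+\lambda^{5.5}|G_p|\big).
\]
Summing over $p$ completes the proof.\qed
\end{proof}

\section{Lower Bound}\label{sec-low}

In this section, the feedback is one-sided and $L_t=L$ is constant, with $\ln T\le L\le\ln^2T$. We take $K\le T$ and $T$ large. The auxiliary notation of Section~\ref{sec-alg} is no longer in force.

Independence was needed only to stop many noisy arms from sitting just below the top index. We now let most arms have noise $c_i\xi$, for one common random sign $\xi$. Suppose that none of them has been played, and that the observed values of $\xi$ sum to zero. Then all their empirical means are exact, and a tiny increasing offset makes UCB-N visit them from right to left. Two obstacles remain.

First, this moment must come late, when the counts are about $T/K$, although the sum of the signs returns to zero many times before that. We put a few arms at the left end whose indices hide the early returns.

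Second, each visit must be long. If all $c_i$ are equal, then an arm that has been visited moves together with its left neighbor, and does not hold UCB-N back. We therefore alternate the signs of the $c_i$, so that pushing one index down pushes the next one up. A group of about $g^2$ such arms slows down the arms to its left by a factor $g^2$. We stack $s$ groups of increasing amplitude. Their slowdowns multiply, while their sizes only add.

\textbf{Parameters:}
Let $g=\lceil\exp\sqrt{\ln T\ln\ln T}\rceil$. Then $g=T^{o(1)}$, and every fixed power of $\ln T$ is $g^{o(1)}$. Let $s$ be the least positive integer with $Kg^{2s-1}\ge T$. For $0\le r\le s$, put
\begin{gather*}
\kappa=\lceil4\sqrt{\ln T}\rceil,\qquad q=(50\kappa g)^2,\qquad\Lambda=42\kappa\sqrt q,\qquad m_r=441qg^{2r},\\
\sigma_r=g^{-2}\Lambda^{r-s},\qquad n=g^{12}\Lambda^{2s},\qquad n_0=n/g^3,\qquad d=15\sqrt{L/n}.
\end{gather*}
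We have $g^{2s}\le g^3T/K$ and $s=O(\sqrt{\ln T/\ln\ln T})$. Hence $(\Lambda/g)^{2s}=g^{O(1)}$, and $n\le g^{O(1)}T/K$. We assume that $K\ge g^{C_0}$, where the absolute constant $C_0\ge3$ is large enough to give $n\le T/26$. Since $m_r/(\sigma_rg^{r-1})\le g^{5+o(1)}\Lambda^s$ and $d=g^{-6+o(1)}\Lambda^{-s}$, we also have
\begin{equation}\label{eq-param}
m_r\le n\qquad\text{and}\qquad dm_r\le\sigma_rg^{r-1}\qquad(1\le r\le s).
\end{equation}

\textbf{The instance:}
Let $J=\lceil\ln^2T\rceil\lceil1+\log_2T\rceil$. Each round draws independent uniform signs $\xi,\zeta_0,\dots,\zeta_J$. From left to right, the arms are as follows.
\begin{enumerate}
\item The {\em base} is arm $1$, with reward $\frac12+\zeta_0/10$.
\item There are $J$ {\em shields}. The $j$-th has reward $\frac12-1/(20\sqrt{n_0})+\zeta_j/10$.
\item The {\em cover} has reward $\frac12-2\sigma_s\xi$.
\item There are $Q=\lfloor K/(2(441+s)q)\rfloor$ {\em blocks}, each made of {\em stages} $0,1,\dots,s$ in this order. A block arm at position $i\in[K]$ has reward $\frac12+\eta i+c_i\xi$. Stage $0$ has $m_0$ arms with $c_i=0$. Stage $r\ge1$ has $q$ arms, and the $j$-th of them has $c_i=(-1)^j\sigma_r$.
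\item The remaining arms are optimal. They have the constant reward $\frac12+\Delta$, where $\Delta=\frac12\sqrt{L/(3n)}$.
\end{enumerate}
The offset $0<\eta\le\Delta/(2K)$ is fixed in Lemma~\ref{lem-trigger}. The blocks use at most $K/2$ arms, so there is at least one optimal arm. Also $Qm_s\ge Kg^{2s-1}\ge T$.

\begin{remark}\label{rem-alone}
Fix an interval of arms. As long as no arm to its left is played, its indices change only when one of its own arms is played. These rounds therefore form an initial part of a run of UCB-N on the interval {\em alone}. Their rewards are i.i.d., because each round is selected before its rewards are drawn. We continue such a run indefinitely with fresh samples, and do the same for any sequence of signs selected in this way.
\end{remark}

Put $\phi(N)=\frac12+\sqrt{L/N}$. We call a set of block arms {\em synchronized} if they have a common count $N_0\in[n,3n]$ and their empirical means equal their true means. Arm $i$ then has index $\phi(N_0)+\eta i$. The next two lemmas remove the two obstacles. They are proved in Appendix~\ref{app-lower}.

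\begin{lemma}[Late synchronization]\label{lem-trigger}
Run UCB-N without the optimal arms. If $\eta$ is small enough, then with probability at least $g^{-4}$ there is an $N_0\in[n,3n]$ such that after $N_0$ rounds all block arms are synchronized with count $N_0$, and every other arm has index at most $\phi(N_0)$.
\end{lemma}

\begin{lemma}[Slowdown]\label{lem-slow}
Let $1\le r\le s$. Run UCB-N on stages $0,\dots,r$ of one block alone, from a synchronized state. With probability at least $1-T^{-4}$, fewer than $m_{r-1}$ of the first $m_r$ rounds are spent on stages $0,\dots,r-1$.
\end{lemma}

\begin{theorem}[Regret for correlated arms]\label{thm-low}
There are absolute constants $C$ and $T_0$ with the following property. Let $T\ge T_0$, $2\le K\le T$ and $\ln T\le L\le\ln^2T$. Then there is a one-sided full-information bandit with $K$ arms on which UCB-N with $L_t=L$ has regret at least
\[
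\sqrt{KT}\,\exp\big(-C\sqrt{\ln T\ln\ln T}\big).
\]
On every instance, its regret is at most $4\sqrt{KTL}+3K$.
\end{theorem}

\begin{proof}
The upper bound is the usual one. With probability at least $1-2K/T$, every empirical mean of $k$ observations is within $\sqrt{L/k}$ of the true mean. Then the $(k+1)$-th play of an arm costs at most $2\sqrt{L/k}$, and we sum over the plays.

If $K<g^{C_0}$, the lower bound follows from the standard $\Omega(\sqrt T)$ bound, which holds even under full information. Otherwise we use the instance above. First run UCB-N without the optimal arms, and condition on reaching the state of Lemma~\ref{lem-trigger}. The arms that have not been observed since then form an initial segment. While this segment contains block arms, its last arm has the strictly largest index in it. So the block arms receive their first plays one at a time, from right to left, and no arm to the left of a block is played before the leftmost arm of that block.

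By Remark~\ref{rem-alone}, until its leftmost arm is played, each block behaves as if it were run alone from a synchronized state. Apply Lemma~\ref{lem-slow} for $r=s,s-1,\dots,1$. With probability at least $1-sT^{-4}$, fewer than $m_0$ of the first $m_s$ plays of the block go to stage $0$. The leftmost arm is played only after the other $m_0-1$ arms of stage $0$, so it is not played in these $m_s$ plays. With probability at least $1/2$ this holds for all blocks. Then the leftmost of all block arms is not observed for another $Qm_s\ge T$ rounds.

So with probability at least $g^{-4}/2$, this arm has count at most $3n$, and hence index at least $\phi(3n)$, throughout the first $T$ rounds. By Remark~\ref{rem-alone}, the same holds when the optimal arms are present. By the tie rule only the first optimal arm is ever played, so in round $t$ all optimal arms have index $\frac12+\Delta+\sqrt{L/(t-1)}$. This is below $\phi(3n)$ once $t-1>12n$. Thus at least $T/2$ rounds go to arms with gap at least $\Delta/2$. The regret is at least
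\[
g^{-4}\,T\Delta/8\ \ge\ g^{-O(1)}\,T/\sqrt n\ \ge\ g^{-O(1)}\sqrt{KT}.
\]\qed
\end{proof}

\section{Conclusion and Further Work}

In this paper, we answer the question of Zhao and Chen on UCB-N under one-sided feedback. For independent arms its worst-case regret is $\tilde\Theta(\sqrt T+K)$. For correlated arms and known horizon it is $\sqrt{KT}$ up to a factor $T^{o(1)}$, so the worst-case advantage of elimination is real.

Several questions remain. Theorem~\ref{thm-low} uses the fact that the index of an unobserved arm does not move. For $L_t=2\ln t$ and correlated arms, we only know that the worst-case regret lies between $\Omega(\sqrt T+K)$ and $\tilde O(\sqrt{KT})$. Our hard instance is not an auction, and it would be interesting to know whether the correlations between reserve prices can have the same effect. Finally, we do not know whether Theorem~\ref{thm-indep} holds for directed graphs that are not transitive, or what the right power of the logarithm is.

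\clearpage
\appendix
\section*{Supplementary Material}

\section{Missing Proofs in Section~\ref{sec-proof}}\label{app-upper}

\subsection{Proof of Lemma~\ref{lem-nice}}

\begin{proof}
By the inequalities of Hoeffding and Bernstein, each of the at most $9KT^2$ conditions for nice sampling fails with probability at most $4e^{-\lambda/2}\le4T^{-10}$. The total is at most $1/T$. The condition on $i^*$ fails with probability at most $2\tau e^{-2b^2}=2/\tau$.

For regularity, cover $[1,2\tau]$ by $O(b^4)=O(\lambda^2)$ intervals of the form $[a,a(1+b^{-2})]$. By Hoeffding's maximal inequality, the condition fails somewhere in such an interval with probability at most
\[
2\exp\Big(-\frac{(b-1/b)^2}{2(1+b^{-2})}\Big)\le2e^{-(b^2-3)/2}=O(1/\sqrt\tau).
\]\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem-tail}}

Let $\bar\Phi$ be the standard normal tail function. We use the following form of Cram\'er's theorem.

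\begin{proposition}[{\cite[Proposition 4.5]{CFS13}}]\label{prop-cramer}
Let $Y_1,\dots,Y_m$ be independent, bounded and centered, with $\sum_l\E[Y_l^2]=1$. For $x\ge0$, let $\gamma=\sum_l\E[|Y_l|^3e^{x|Y_l|}]$. Then
\[
\prob\Big\{\sum_lY_l\ge x\Big\}\Big/\bar\Phi(x)=1+O(1)(1+x^3)\gamma e^{4x^3\gamma}.
\]
\end{proposition}

\begin{proof}[of Lemma~\ref{lem-tail}]
The summands of $S_j(m)/(\sigma_j\sqrt m)$ are bounded by $1/(\sigma_j\sqrt m)=O(\lambda^{-2})$. For $0\le x\le\sqrt\lambda$ we get $\gamma=O(\lambda^{-2})$, and the error in Proposition~\ref{prop-cramer} is $O(\lambda^{-1/2})$. So $\prob\{S_j(m)\ge x\sigma_j\sqrt m\}$ is within a factor $2$ of $\bar\Phi(x)$ in this range, and the same holds for $m'$.

Let $y$ and $y'$ be the points of $[0,\sqrt\lambda]$ nearest to $z$ and $z'$. The left side of the lemma is at most $2\bar\Phi(y')$. We have $y'\ge y-O(1/\sqrt\lambda)$, and $(-\ln\bar\Phi)'(x)\le x+1$ for $x\ge0$. Hence $\bar\Phi(y')=O(\bar\Phi(y))$. Finally, $\bar\Phi(y)\le2\,\prob\{S_j(m)\ge z\sigma_j\sqrt m\}$ if $z\le\sqrt\lambda$, and $\bar\Phi(y)\le e^{-\lambda/2}$ otherwise.\qed
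\end{proof}

\section{Lower Bound Proofs}\label{app-lower}

We use throughout that a sum of $k$ independent uniform signs exceeds $\kappa\sqrt k$ in absolute value with probability at most $2T^{-8}$, and that $\kappa\le5\sqrt L$.

\subsection{Proof of Lemma~\ref{lem-trigger}}

\begin{proof}
Run UCB-N on the base, the shields and the cover alone. {\em Time} $N$ is the moment after $N$ rounds, and the arm played at time $N$ is that of round $N+1$. Round $1$ plays the base. At time $N\ge1$, let $M(N)$ be the top index, and let $D(N)$ be the sum of the values of $\xi$ so far. The cover has count $N$ and index $\phi(N)-2\sigma_sD(N)/N$. We show that with probability at least $g^{-4}$, there is an $N_0\in[n,3n]$ with
\begin{equation}\label{eq-goal}
\begin{gathered}
M(N)>\phi(N)+\sigma_s|D(N)|/N\quad\text{for }1\le N<N_0,\\
D(N_0)=0,\qquad M(N_0)\le\phi(N_0).
\end{gathered}
\end{equation}
This is enough. The run does not depend on $\eta$ and has finitely many histories of length $3n$. So we can choose $\eta K$ smaller than every positive margin that occurs in the first line of \eqref{eq-goal}. Until a block arm is played, each block arm has index at most $\phi(N)+\sigma_s|D(N)|/N+\eta K$. Hence none is played in the first $N_0$ rounds, and they are synchronized at time $N_0$.

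\smallskip\noindent\textbf{Step 1: two events.}
Draw the signs of the base and of each shield in advance, in the order in which that arm observes them. Let $R_0(k),R_1(k),\dots,R_J(k)$ be their partial sums. These and $D$ are independent simple random walks. Let $E_1$ be the event that:
\begin{itemize}
\item $|R_j(k)|\le\kappa\sqrt k$ and $|D(k)-D(k')|\le\kappa\sqrt{|k-k'|}$ for all $j$ and all $0\le k,k'\le T$;
\item for each power of two $m\le T$, among any $\lceil\ln^2T\rceil$ consecutive shields there is one with $R_j(k)\ge\sqrt k$ for all $k\in[m,2m)$.
\end{itemize}
A given shield has the last property with probability $\Omega(1)$, uniformly in $m$: the probability is positive for each $m$, and it has a positive limit by Donsker's theorem. So $\prob\{E_1\}\ge1-1/T$.

Let $n_1=n/g^2$, which is a perfect square. Let $\rho$ be the first $k\ge n_1$ with $R_0(k)\le\sqrt{n_1}$, and let $\theta$ be the first $N\ge n_0$ with $D(N)\ge0$. Let $E_2$ be the event that
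\[
n\le\rho\le2n,\qquad 2n/g\le\theta-\rho\le3n/g,\qquad D(\theta+1)=-1,\qquad D(\theta+2)=0 .
\]
For $1\le x\le\sqrt k$ of the same parity as $k$, a simple random walk first reaches $x$ at step $k$ with probability $\frac xk\binom{k}{(k+x)/2}2^{-k}=\Omega(xk^{-3/2})$ \cite[Chapter III]{Feller68}. With probability $\Omega(1)$, we have $R_0(n_1)/\sqrt{n_1}\in[2,3]$ and $D(n_0)/\sqrt{n_0}\in[-2,-1]$. Hence
\[
\prob\{E_2\}=\Omega\big(\sqrt{n_1/n}\cdot\sqrt{n_0/n}/g\big)=\Omega(g^{-7/2}).
\]
On $E_2$ we have $R_0(k)\ge\sqrt{n_1}$ for $n_1\le k\le\rho$, with equality at $\rho$. We also have $D(N)<0$ for $n_0\le N<\theta$, $D(\theta)=0$, and $n\le\theta\le3n-2$. Steps 2 to 4 take place on $E_1\cap E_2$.

\smallskip\noindent\textbf{Step 2: the block arms stay hidden.}
Let $1\le N\le n_0$. The counts of the shields form a nondecreasing sequence in $[1,N]$. So some $\lceil\ln^2T\rceil$ consecutive shields have counts in one range $[m,2m)$, with $m$ a power of two. By $E_1$, one of them has index at least
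\[
\frac12-\frac1{20\sqrt{n_0}}+\frac{\sqrt L+1/10}{\sqrt N}\ge\phi(N)+\frac1{20\sqrt N}>\phi(N)+\frac{\sigma_s|D(N)|}N .
\]
For $n_0\le N<\theta$ and for $N=\theta+1$ we have $D(N)<0$, so the cover gives the first line of \eqref{eq-goal}. It therefore suffices to show that $M(N)\le\phi(N)$ for $N=\theta$ or $N=\theta+2$, and to let $N_0$ be the first such time. We call this outcome {\em success}.

\smallskip\noindent\textbf{Step 3: the base takes almost all the early rounds.}
Let $k$ be the count of the base at time $N\le3n$. By $E_1$, the index of an arm with count $h$ exceeds its mean by between $\frac12\sqrt{L/h}$ and $\frac32\sqrt{L/h}$. So the base has index above $\frac12$, while a shield with count above $900Ln_0$ has index below $\frac12$. The shields are therefore played at most $900JLn_0\le n_1$ times, and we can ignore them once $k\ge n_1$.

The cover can be played only if $N\le9k$. So it is played at most $9n_1$ times while $k<n_1$. It is not played while $n_1\le k\le\rho$, since the base then has index at least
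\[
\phi(N)+\frac{\sqrt{n_1}}{10N}>\phi(N)+\frac{2\sigma_s\kappa\sqrt{3n}}N .
\]
Thus $k$ reaches $\rho$ at a time $N_*\in[\rho,\rho+10n_1]$, and $n/g\le\theta-N_*\le3n/g$.

\smallskip\noindent\textbf{Step 4: the position of the base.}
For $N_*\le N\le\theta+2$, let
\[
Z(N)=R_0(k)+10\sqrt L\,\big(\sqrt k-k/\sqrt N\big),
\]
so that the base has index $\phi(N)+Z(N)/(10k)$. We have success if $Z(\theta)\le0$ or $Z(\theta+2)\le0$. The second term of $Z$ vanishes at $N=k$. For $n\le k\le N$, its partial derivatives in $k$ and $N$ are at most $10\sqrt{L/n}$ and $5\sqrt{L/n}$ in absolute value. So it changes by at most $d$ per round, and $Z(N_*)\le\sqrt{n_1}+10n_1d\le2\sqrt n/g$.

Put $\varepsilon=2/\sqrt g$, and call a time $N\in[N_*,\theta)$ {\em low} if $Z(N)\le\varepsilon\sqrt{\theta-N}$. Then $N_*$ is low. For $N\in[N_*,\theta)$ we have $0<-D(N)\le\kappa\sqrt{\theta-N}$, and $20\sigma_s\kappa\le\varepsilon$. Comparing the base with the cover gives two facts.
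\begin{enumerate}
\item[(i)] The base is played at every time in $[N_*,\theta)$ that is not low.
\item[(ii)] The base is not played at a time in $[N_*,\theta)$ with $Z\le0$. So if $Z(N)\le-d(\theta-N)$ for some $N\in[N_*,\theta]$, then $Z(\theta)\le0$.
\end{enumerate}

\smallskip\noindent\textbf{Step 5: the base drops in time.}
Condition on $D$, on the walks of the shields, and on $R_0$ up to step $\rho$, such that $E_2$ holds. We do not condition on $E_1$. The later signs of the base are still independent and uniform, and whether a time is low depends only on those of them that have been read.

Let $j_1$ be a large constant power of two. For each power of two $j\in[j_1,3n/g]$, let $t_j$ be the first low time with $\theta-t_j\in[j,2j)$. Call $j$ {\em bad} if $t_j$ exists and the partial sums of the next $j/2$ unread signs of the base all exceed $-x_j$, where $x_j=\varepsilon\sqrt{2j}+2dj$. By the reflection principle this has probability $O((x_j+1)/\sqrt j)$. The sum of these probabilities is
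\[
O\big(\varepsilon\ln T+\sqrt{L/g}+1/\sqrt{j_1}\big)\le1/4 .
\]
Let $t'$ be the first low time with $\theta-t'<j_1$. With probability at most $1/2$, it exists and the next unread sign of the base is $+1$. So with overall probability at least $\prob\{E_2\}/4-1/T\ge g^{-4}$, the events $E_1$ and $E_2$ hold, no $j$ is bad, and this sign is $-1$ if $t'$ exists. We show that this implies success. Consider the last low time $t$.

Suppose that $\theta-t\in[j,2j)$ for a power of two $j\ge j_1$. By (i), the base is played at least $j-1\ge j/2$ times between $t_j$ and $\theta$. As $j$ is not bad, some $N\in[t_j,\theta]$ has
\[
Z(N)\le\varepsilon\sqrt{2j}-x_j+d(N-t_j)\le-d(\theta-N),
\]
and (ii) gives success.

Otherwise $t'$ exists. For large $T$ we have $Z(t')\le1/4$ and $d(j_1+2)\le1/4$. If the base is not played at any time in $[t',\theta]$, then the cover is played at time $\theta$, so $M(\theta)=\phi(\theta)$. If it is played, it reads the sign $-1$. From then until time $\theta+2$ we have $Z\le-1/2$, because the cover has index at least $\phi(N)$ and so the base is not played again. Both cases give success.\qed
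\end{proof}

\subsection{Proof of Lemma~\ref{lem-slow}}

\begin{proof}
Put $a=g^{r-1}$ and $\sigma=\sigma_r$. Number the arms of stage $r$ by $j=1,\dots,q$, and write $e_j=(-1)^j$. A {\em left round} is a round in which an arm of stages $0,\dots,r-1$ is played. At the start of round $t$, let $D_0(t)$ be the sum of $\xi$ over the earlier left rounds. Let $p_j(t)$ be the sum of $-e_j\xi$ over the earlier plays of $j$, which measures how far arm $j$ has pushed itself down. The sum of the values of $\xi$ that arm $j$ has observed in this run is then
\begin{equation}\label{eq-D}
D_j(t)=D_{j-1}(t)-e_jp_j(t).
\end{equation}
An arm with mean $\mu$ and noise $c\,\xi$ that has observed $k$ new signs with sum $D$ has index
\begin{equation}\label{eq-index}
\mu+\frac{cD}{N_0+k}+\sqrt{\frac L{N_0+k}} .
\end{equation}

With probability at least $1-T^{-4}$, the following all hold.
\begin{enumerate}
\item[(a)] For every arm and every $k\le m_r$, the first $k$ new signs that it observes have a sum of absolute value at most $\kappa\sqrt k$.
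\item[(b)] For all $t\le m_r$, we have $\sum_jp_j(t)\le\kappa\sqrt{m_r}=\frac{21}{50}aq$.
\item[(c)] Split the signs of the first $400a^2q$ left rounds into $q$ consecutive groups of equal size. The absolute values of the group sums add up to at least $10aq$.
\end{enumerate}
Indeed, (a) and (b) consist of $O(T^2)$ bounds on simple random walks. In (c), a sum of $k$ signs has expected absolute value at least $\sqrt{k/3}$, so the total has mean at least $11aq$. By the bounded differences inequality, (c) fails with probability at most $e^{-q/800}$.

Assume (a)--(c), and suppose that at least $m_{r-1}=441a^2q$ of the first $m_r$ rounds are left rounds. For $l=0,\dots,q$, let $t_l$ be left round number $400a^2l+1$. We call these rounds {\em checkpoints}.

\smallskip\noindent\textbf{Step 1: $e_jD_j\le2a$ at every checkpoint.}
The arm played at a checkpoint has a smaller mean than $j$, a noise amplitude at most $\sigma_{r-1}$, and fewer than $m_{r-1}$ new observations. By (a), its index exceeds its mean by at most $\sigma_{r-1}\kappa\sqrt{m_{r-1}}/N_0+\sqrt{L/N_0}$. The index of $j$ is no larger. Let $k\le m_r\le N_0$ be the number of new observations of $j$. Multiplying by $N_0+k$ in \eqref{eq-index}, we get
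\[
\sigma e_jD_j\le2\sigma_{r-1}\kappa\sqrt{m_{r-1}}+k\sqrt{L/N_0}\le\sigma a+dm_r\le2\sigma a,
\]
by the choice of $\Lambda$ and \eqref{eq-param}.

\smallskip\noindent\textbf{Step 2: the pushes are almost monotone.}
Let $\tilde p_j(t)$ be $p_j(t)$ plus $d/\sigma$ times the number of plays of $j$ before round $t$. We claim that $\tilde p_j$ is nonnegative and nondecreasing along the checkpoints.

Ignore the plays of arms to the right of $j$, which affect neither $j$ nor the arms to its left. The plays of $j$ before $t_q$ then form maximal strings, each followed by a play of an arm to the left of $j$. No string contains a checkpoint. During a string, the top index to the left of $j$ is constant. Write it as $\mu_j+v$, where $\mu_j$ is the mean of $j$. By (a) and \eqref{eq-index}, $v\le2\sqrt{L/n}\le d$. The index of $j$ is at least $\mu_j+v$ at the start of the string, and at most $\mu_j+v$ at its end. So, with $N$ the count of $j$, the quantity
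\[
\sigma e_jD_j+\sqrt{LN}-vN
\]
is nonnegative at the start and nonpositive at the end. Over a string of length $h$, the value $e_jD_j$ therefore increases by at most $dh/\sigma$. As $D_{j-1}$ is constant during the string, $p_j$ decreases by at most $dh/\sigma$. This proves the claim.

\smallskip\noindent\textbf{Step 3: a contradiction.}
The differences $\tilde p_j-p_j$ are nonnegative and nondecreasing, and by \eqref{eq-param} their sum is at most $a$. So (b) gives $\sum_j\tilde p_j(t_q)\le aq/2$. Hence some $j\ge2$ has $\tilde p_j(t_q)\le a$, and by Step 2 it has $p_j\le a$ at every checkpoint. By \eqref{eq-D} and Step 1, at every checkpoint,
\[
2a\ \ge\ e_jD_j=-e_{j-1}D_{j-1}-p_j\ \ge\ -3a .
\]
So $D_j$ changes by at most $5a$ between consecutive checkpoints. By Step 2, the total variations of $p_1,\dots,p_q$ along the checkpoints add up to at most $aq/2+a$. Since $D_0=D_j+\sum_{i\le j}e_ip_i$, we conclude that
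\[
\sum_{l=1}^q|D_0(t_l)-D_0(t_{l-1})|\le5aq+aq/2+a<10aq .
\]
This contradicts (c).\qed
\end{proof}

\end{document}
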